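# On regression and classification with nonignorably missing responses when no instrument is available

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression and classification when a response $Y$ is observed with probability $1/(1+e^{g(X)}\varphi(Y))$, where both $g$ and $\varphi$ are unknown. Inference in this model usually rests on an instrument, external data, or a parametric outcome law. We replace these by a condition on dimension: the conditional laws of $Y$ form a family whose dimension $k$ is smaller than the number of covariates. The family is unknown, and the covariates may enter it nonlinearly. For a continuous response, the model is identified if and only if the observed conditional laws have dimension $k+1$. For a discrete response, the same condition suffices when $\varphi$ takes at least $k+2$ values, and this number is sharp. Identification extends to unknown analytic links. We also prove that the inverse problem is Lipschitz stable. This yields a data-splitting estimator that does not use $k$ and attains the complete-data minimax rates, both for regression in $L_r$ and for classification under a margin condition.

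**MSC2020 subject classifications:** Primary 62G08; secondary 62D10, 62H30.

**Keywords and phrases:** Nonignorable nonresponse, identifiability, instrument, minimax rate, classification, margin condition.

## 1 Introduction

When responses are not missing at random (NMAR), the observed data do not determine the regression function. The standard remedy is to name a covariate that is absent from either the nonresponse mechanism or the outcome law. Often no such covariate is credible. This paper shows that, in a large nonparametric class of models, none has to be named and nothing is lost in the rate of convergence.

Let $(X,Y)\in\mathbb R^d\times\mathcal Y$, where $\mathcal Y\subset\mathbb R$ and $E|Y|<\infty$. Write $\mu$ for the law of $X$, $p(y|x)$ for the conditional density of $Y$ with respect to a measure $\nu$, and $m(x)=E[Y|X=x]$. The data are $n$ independent copies of $(X,\Delta,\Delta Y)$, where $\Delta=1$ if $Y$ is observed and $\Delta=0$ otherwise. Generalizing the model $\varphi(y)=e^{\gamma y}$ of Kim and Yu (2011), Mojirsheibani, Pouliot and Shakhbandaryan (2022) considered

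$$\pi(x,y):=P\{\Delta=1\mid X=x,Y=y\}=\frac1{1+e^{g(x)}\varphi(y)},\tag{1}$$

with $g$ and $\varphi>0$ unknown. The observed law consists of $\mu$ and the subdensity $q(y|x)=p(y|x)\pi(x,y)$. Given $\varphi$, everything else is recovered from

$$e^{g(x)}=\frac{1-\int q(y|x)\,d\nu}{\int\varphi(y)q(y|x)\,d\nu},\qquad p(y|x)=q(y|x)\{1+e^{g(x)}\varphi(y)\}.\tag{2}$$

However, every candidate $\varphi$ gives through (2) a model that fits the observed law exactly (Scharfstein, Rotnitzky and Robins (1999)). Mojirsheibani et al. (2022) assume an instrument and choose $\varphi$ from a finite cover by minimizing a weighted prediction error. We keep their two-step design but use a different principle of selection. The Appendix shows that their assumptions, as stated, do not identify $m$.

Earlier identification results fall into three groups.

- **A given instrument.** D'Haultfœuille (2010) and Shao and Wang (2016) exclude a covariate from $\pi$. For nonparametric $\varphi$ this leads to completeness conditions and ill-posed integral equations. Sun et al. (2018, Example 2) identify (1) when a known covariate is excluded from $p$. Their result is the closest to our Theorem 1, and is essentially its case $k=0$.
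- **A search for an instrument.** Chen, Shao and Fang (2021) and Chen and Shao (2025) search among the coordinates under a parametric outcome law. Zhao, Wang and Shao (2021) search among linear combinations.
- **A restricted outcome equation.** Miao, Ding and Geng (2016) and Beppu et al. (2022) use parametric outcome families. Escanciano, Jacho-Chávez and Lewbel (2016), Pan and Zhang (2024) and Kim and Lee (2025) identify the coefficients of a linear outcome index from nonlinearity of the selection probability. The idea that the two equations need only depend on $x$ in different ways comes from this literature.

Our assumption is that $p(\cdot|x)$ depends on $x$ through $k<d$ unknown smooth functions. Then a typical point lies on a curve along which the law of $Y$ is constant while $g$ varies. Such a curve acts as an instrument. But its location is unknown, and a rival model with another $\varphi$ could place it elsewhere. The main task is to rule this out.

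The paper makes three contributions. (i) We characterize identifiability by a rank condition on the observed law, with no parametric or linear structure on $p$, $g$ or $\varphi$. We also prove a version in which the link is unknown. (ii) We show that $\varphi$ is a Lipschitz function of the observed law in $L_2$, so the problem is well posed. (iii) We obtain exponential bounds and the complete-data minimax rates for regression and classification.

Section 2 states the main results, Section 3 treats classification, and Section 4 contains the proofs.

## 2 Main results

### 2.1 Identification without an instrument

Throughout, $\mathcal Y$ is either an interval with Lebesgue measure or a discrete set of at least two points with counting measure. The structural assumptions are needed only on one known cube $\mathcal X_0$, however small. We take $\mathcal X_0=[0,1]^d$.

**Definition.** For a function $f(y|x)$, let $\operatorname{rank}_x f$ be the dimension of the span of the $d$ functions $y\mapsto\partial f(y|x)/\partial x_j$.

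**Assumption (A).** On $\mathcal X_0$, $X$ has a density bounded away from zero and $g$ is continuously differentiable. On $\mathcal X_0\times\mathcal Y$, $p$ is positive, and $p$ and $\nabla_xp$ are continuous and dominated by an integrable function of $y$.

**Assumption (B).** $\varphi$ is continuous, and $\int\varphi(y)p(y|x)\,d\nu<\infty$ for $x\in\mathcal X_0$.

**Assumption (C$_k$).** $\operatorname{rank}_xp\le k$ for all $x\in\mathcal X_0$.

Assumptions (A) and (B) are regularity conditions. Assumption (C$_k$) holds whenever $\log p(y|x)=L(t(x),y)$ for some smooth $L$ and $t:\mathcal X_0\to\mathbb R^k$. It is a smooth form of nonlinear sufficient dimension reduction (Lee, Li and Chiaromonte (2013)). It implies $\operatorname{rank}_xq\le k+1$, and identification depends on whether this bound is attained:

$$\operatorname{rank}_{x_0}q=k+1\quad\text{for some }x_0\in\mathcal X_0.\tag{R$_k$}$$

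Rank is lower semicontinuous, so we always take $x_0$ in the interior of $\mathcal X_0$. Let $\mathcal M_k$ be the set of triples $(p,g,\varphi)$ in model (1) that satisfy (A), (B) and (C$_k$).

**Theorem 1.** *Let $(p,g,\varphi)\in\mathcal M_k$.*

*(i) Suppose that (R$_k$) holds, and that either $\mathcal Y$ is an interval or $\varphi$ takes at least $k+2$ values. If $(\tilde p,\tilde g,\tilde\varphi)\in\mathcal M_k$ has the same observed law, then $\tilde\varphi$ is a constant multiple of $\varphi$, and $\tilde p=p$ almost everywhere with respect to $\mu\times\nu$.*

*(ii) Suppose that (R$_k$) fails, or that $\mathcal Y$ has at most $k+1$ points. Then every bounded continuous $\tilde\varphi>0$ occurs in a member of $\mathcal M_k$ with the same observed law, and $m$ is not identified.*

Thus, under (i), the true $\varphi$ is the one for which the reconstruction (2) has the smallest dimension.

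**Remark 1.** By Lemma 1 below, (R$_k$) says that, at some point where $p$ has rank $k$, some direction changes $g$ but not $p$. For a fixed $p$ of maximal rank $k<d$, it fails only when $g$ lies in a proper closed subspace of $C^1(\mathcal X_0)$. If (C$_k$) and (R$_k$) are assumed for an unspecified $k$, then $k$ is identified too, since $k+1$ is the maximal rank of $q$.

**An Example.** Let $Y=m(X)+\epsilon$, where $\epsilon$ is independent of $X$ and has an unknown density, and assume (A) and (B). Then (C$_1$) holds. By Theorem 1, $m$, $\pi$ and the error law are identified as soon as $\nabla m$ and $\nabla g$ are linearly independent at one point of $\mathcal X_0$. This includes $m(x)=|x|^2$ and $g(x)=\sum_je^{x_j}$ with $d\ge2$, where no coordinate or linear combination can be excluded from either equation. Transformation models and one-parameter exponential families with unknown base measure also have $k=1$. Location-scale models have $k\le2$. The analyst need not know which of these forms is correct.

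### 2.2 An unknown link

Let $\mathcal Y$ be a compact interval, and replace (1) by

$$\pi(x,y)=\Pi(g(x),y),\tag{3}$$

where $\Pi:\mathbb R\times\mathcal Y\to(0,1)$ is unknown. We require that $\gamma\mapsto\log\Pi(\gamma,\cdot)$ be twice continuously differentiable into $C(\mathcal Y)$, and that

$$A_\gamma(y):=-\partial_\gamma\log\Pi(\gamma,y)>0.$$

Call $\Pi$ *rich* if $\{A_\gamma:\gamma\in J\}$ spans an infinite-dimensional space for every open interval $J$. The logistic and probit mechanisms

$$\Pi(\gamma,y)=G(\gamma+h(y)),\qquad G(z)=\frac1{1+e^z}\ \text{ or }\ G(z)=1-\Phi(z),\tag{4}$$

are rich whenever $h$ is continuous and nonconstant (Lemma 3).

**Theorem 2.** *Let $(p,g,\Pi)$ and $(\tilde p,\tilde g,\tilde\Pi)$ be two models of the form (3) that satisfy (A) and (C$_k$) and have the same observed law. Suppose that (R$_k$) holds at $x_0$ and that $\Pi$ is rich.*

*(i) Near $x_0$, $g$ is a strictly increasing function of $\tilde g$, and $\tilde p(y|x)=\rho(y)p(y|x)$ for a function $\rho$ free of $x$.*

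*(ii) If, for every $y$, both $\Pi(\cdot,y)$ and $\tilde\Pi(\cdot,y)$ are real analytic and map onto $(0,1)$, then $\tilde p=p$ almost everywhere with respect to $\mu\times\nu$.*

Part (i) says that, near $x_0$, the observed law determines the level sets of $x\mapsto p(\cdot|x)$ and of $g$. It therefore locates both kinds of instrument.

### 2.3 Stability and estimation of the mechanism

From now on $\mathcal Y$ is a compact interval or a finite set, and the mechanism is (4) with $G$ known. The probit link is allowed when $\mathcal Y$ is an interval. For the logistic link, $h=\log\varphi$. We normalize $h$ by $\int h\,d\nu=0$.

Write $\theta=(\log p,g,h)$, restricted to $\mathcal X_0\times\mathcal Y$. Convergence of parameters means uniform convergence of $\log p$, $\nabla_x\log p$, $g$, $\nabla g$ and $h$. For $0\le k<d$, let $\Theta_k$ be a given compact set of parameters satisfying (C$_k$).

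Call $\theta\in\Theta_k$ *regular* if (R$_k$) holds and $h$ takes at least $k+2$ values. On an interval, the second condition says only that the nonresponse is nonignorable. The regular parameters form an open subset of $\Theta_k$. The symbol $\|\cdot\|$ denotes the $L_2$ norm on $\mathcal X_0$, $\mathcal Y$, or their product.

**Theorem 3.** *Let $\Theta^*\subset\Theta_k$ be a compact set of regular parameters. There is a constant $C$ such that, for all $\theta\in\Theta^*$ and all $\tilde\theta\in\Theta_k$,*

$$\|\tilde h-h\|+\|\tilde g-g\|+\|\tilde p-p\|\le C\,\|\tilde q-q\|.$$

To use this result, split the data into $\mathbb D_\ell$, consisting of the first $\ell=\lfloor n/2\rfloor$ observations, and the remainder $\mathbb D_{n-\ell}$.

*Step 1.* Order the candidate models by putting $\Theta^{(2k)}=\{\theta\in\Theta_k:h=0\}$ and $\Theta^{(2k+1)}=\Theta_k$ for $0\le k<d$. Let $\mathcal F_j\subset\Theta^{(j)}$ be a smallest $\varepsilon_n$-cover for the distance $\|\log q-\log\tilde q\|_\infty$, and put $N_n=\sum_j|\mathcal F_j|$. Choose $\hat\jmath$ and $\hat\theta=(\log\hat p,\hat g,\hat h)\in\mathcal F_{\hat\jmath}$ to maximize

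$$\frac1\ell\sum_{i\le\ell:\,X_i\in\mathcal X_0}\Big[\Delta_i\log q_\theta(Y_i|X_i)+(1-\Delta_i)\log\Big(1-\int q_\theta(y|X_i)\,d\nu\Big)\Big]-\frac j{\log n}.\tag{5}$$

**Theorem 4.** *Let $\Theta^*\subset\Theta_k$ be compact. Suppose either that all its members are regular, or that all satisfy (R$_k$) and $h=0$. If $\varepsilon_n^2\log n\to0$, there are $C$ and $n_0$ such that*

$$P\big\{\|\hat h-h\|^2+\|\hat p-p\|^2>C(\tau+\varepsilon_n^2)\big\}\le2N_ne^{-\ell\tau}$$

*for all $n\ge n_0$, all $\theta\in\Theta^*$, and all $0<\tau\le1/(4\log n)$.*

The estimator is told neither $k$ nor whether the data are missing at random.

### 2.4 The regression estimator and its rate

We return to model (1) and rescale so that $\mathcal Y\subset[0,1]$. Fix $s>1$ and $B<\infty$. The $C^s$ norm is the usual Hölder norm, involving derivatives up to order $\lceil s\rceil-1$.

Take $\Theta_k$ to consist of the parameters with $\log p(y|x)=L(t(x),y)$, where $t:\mathcal X_0\to\mathbb R^k$, each $e^{L(t,\cdot)}$ is a density, and $t,L,g,h$ have $C^s$ norm at most $B$. Smoothness in $y$ is void when $\mathcal Y$ is finite. This set is compact by the Arzelà–Ascoli theorem. Put

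$$\varepsilon_n=n^{-s/(2s+d)}.$$

*Step 2.* Let $\hat\varphi=e^{\hat h-B}$, and let $F:\mathcal Y\to[0,1]$ be measurable. Using $\mathbb D_{n-\ell}$, regress the four observable variables

$$\Delta F(Y),\qquad\Delta,\qquad\Delta F(Y)\hat\varphi(Y),\qquad\Delta\hat\varphi(Y)$$

on $X$. Use the truncated local polynomial estimator of Audibert and Tsybakov (2007, Section 3), with bandwidth $(n-\ell)^{-1/(2s+d)}$. Call the results $\hat\eta_1,\hat\eta_2,\hat\psi_1,\hat\psi_2$. We estimate $m_F(x)=E[F(Y)|X=x]$ by

$$\hat m_F=\hat\eta_1+\frac{\hat\psi_1}{\hat\psi_2}(1-\hat\eta_2),\tag{6}$$

truncated to $[0,1]$, with the ratio set to zero if $\hat\psi_2=0$. This plug-in form is that of Mojirsheibani et al. (2022). For $F(y)=y$ we write $\hat m$.

**Assumption (D).** For a constant $B'$, $|g|\le B'$ everywhere, and the functions $q(y|\cdot)$ extend to $\mathbb R^d$, measurably in $y$, with $C^s$ norm at most $B'$. The support of $\mu$ lies in a fixed ball and contains $\mathcal X_0$. On it, $\mu$ has a density between two fixed positive constants. Every ball of radius at most $r_0$ centered in the support has at least a fixed positive fraction of its volume in the support.

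The conditions on $\mu$ are the strong density assumption of Audibert and Tsybakov (2007). No dimension restriction is imposed outside $\mathcal X_0$. Let $\mathcal P$ be the class of distributions satisfying (1), (A) and (D) whose parameter lies in a set $\Theta^*$ as in Theorem 4.

**Theorem 5.** *(i) There are $c_1,c_2>0$ such that, for large $n$ and uniformly over $\mathcal P$ and $F$,*

$$P\{|\hat m_F(x)-m_F(x)|>\delta\}\le c_1e^{-c_2\delta^2/\varepsilon_n^2}\qquad(\delta>0,\ \mu\text{-a.e. }x).\tag{7}$$

*Consequently, for every $1\le r<\infty$,*

$$\sup_{\mathcal P}E\int|\hat m-m|^r\,d\mu=O\big(n^{-rs/(2s+d)}\big).$$

*(ii) Let $\mu$ be uniform on $\mathcal X_0$. Let $\theta\in\Theta_k$ be regular, with $m$ nonconstant and $\|t\|_{C^s}<B$. Over every neighborhood of $\theta$ in $\Theta_k$, the minimax risk is at least $c\,n^{-rs/(2s+d)}$ for some $c>0$ and large $n$, even if all responses are revealed.*

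The rate in (i) is Stone's (1982) optimal rate for complete data.

**Remark 2.** The constant in Theorem 3 comes from compactness and is not explicit. We do not claim that it stays bounded as (R$_k$) degenerates or as $h\to0$. The search in (5) is a theoretical construction, with no claim of computational efficiency. No rate is claimed for the unknown link of Theorem 2.

## 3 Applications to classification with partially labeled data

Let $C_1,\dots,C_J$ be a measurable partition of $\mathcal Y$. The task is to predict which cell contains $Y$. This covers multiclass labels as well as labels obtained by thresholding a finer response.

Put $m_j(x)=P\{Y\in C_j|X=x\}$ and $D_j=\max_im_i-m_j$. Estimate $m_j$ by (6) with $F=1_{C_j}$, and let $\hat\kappa(x)$ be an index maximizing $\hat m_j(x)$. Write $\mathcal E(\hat\kappa)$ for the misclassification probability of $\hat\kappa$ minus the Bayes risk.

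**Assumption (E)** *[Margin condition].* There are $c,\alpha>0$ such that $P\{0<D_j(X)\le\delta\}\le c\,\delta^\alpha$ for all $j$ and all $\delta>0$.

**Theorem 6.** *(i) Uniformly over the members of $\mathcal P$ that satisfy (E),*

$$\mathcal E(\hat\kappa)=O\big(n^{-s(1+\alpha)/(2s+d)}\big).$$

*(ii) Let $d\ge2$ and $\alpha s\le d$, and let $\mathcal Y$ have at least three points. Let the classes be $\{y>y_0\}$ and $\{y\le y_0\}$, both of positive measure. For a suitable $\Theta^*$ and suitable constants in the assumptions, no classifier has a faster uniform rate, even with fully labeled data.*

By Theorem 1(ii), a binary response cannot be handled in this way when $k\ge1$. For $k=1$, three response levels with distinct values of $\varphi$ are enough.

## 4 Proofs of the main results

All the mechanisms above have the form (3), with $A_\gamma$ positive and bounded. In model (1), $A_\gamma=e^\gamma\varphi/(1+e^\gamma\varphi)$. Define the score spaces

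$$\mathcal S(x)=\operatorname{span}_j\{\partial_j\log p(\cdot|x)\},\qquad\mathcal O(x)=\operatorname{span}_j\{\partial_j\log q(\cdot|x)\}.$$

Their dimensions are $\operatorname{rank}_xp$ and $\operatorname{rank}_xq$. The constants $c,C>0$ may change from line to line.

**Lemma 1.** *Assume (A) and (C$_k$).*

*(i) For $\xi\in\mathbb R^d$, $\partial_\xi q(\cdot|x)=0$ if and only if $\partial_\xi p(\cdot|x)=0$ and $\partial_\xi g(x)=0$. Moreover $\operatorname{rank}_xq\le k+1$. If equality holds, then $\dim\mathcal S(x)=k$ and*

$$\mathcal O(x)=\mathcal S(x)\oplus\mathbb RA_{g(x)}.\tag{8}$$

*(ii) If $\operatorname{rank}_{x_0}q=k+1$, there is a $C^1$ chart $\Psi=(t,g,w)$ from a neighborhood of $x_0$ onto a box in $\mathbb R^k\times\mathbb R\times\mathbb R^{d-k-1}$, in which $\log p(\cdot|x)=L(t)$ depends only on $t$. On this neighborhood (8) holds, and $\mathcal S(x)=\mathcal S_t:=\operatorname{range}DL(t)$.*

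PROOF OF LEMMA 1. We have

$$\partial_\xi\log q=\partial_\xi\log p-(\partial_\xi g)A_{g(x)}.$$

Every element of $\mathcal S(x)$ has mean zero under $p(\cdot|x)$, whereas $A_{g(x)}$ has positive mean. This gives the first assertion. The inclusion $\mathcal O(x)\subset\mathcal S(x)\oplus\mathbb RA_{g(x)}$ gives the rest of (i).

For (ii), choose linear functionals $e_1,\dots,e_k$ that are independent on $\mathcal S(x_0)$. We use inner products in $L_2(\nu)$ when $\mathcal Y$ is compact, and point evaluations otherwise. Put $t_i(x)=e_i(\log p(\cdot|x))$. Then $\ker Dt(x_0)=\ker D_xp(\cdot|x_0)$, so by (i) the map $(t,g)$ has rank $k+1$ at $x_0$. Complete it to a chart with a linear map $w$.

Throughout the chart, $\ker D_xp\subset\ker Dt$. The first kernel has dimension at least $d-k$ and the second has dimension exactly $d-k$, so they coincide. Hence $p$ depends only on $t$. By (i), $q$ has rank $k+1$ throughout the chart. $\square$

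In this chart write $P_t[f]=\int fe^{L(t)}d\nu$. Suppose that $\mathcal Y$ is compact. A *score field* is a $C^1$ map $t\mapsto Z(t)\in L_2(\nu)$ with $Z(t)\in\mathcal S_t$. Since $e_i(L(t))=t_i$, we have $Z=DL\,\zeta$ for the $C^1$ vector field $\zeta=(e_i(Z))_{i\le k}$. Let $D_Z$ denote differentiation in $t$ along $\zeta$. For fixed $f$,

$$D_ZP_t[f]=P_t[fZ].\tag{9}$$

The next lemma is the classical fact that the Lie bracket of tangent fields is tangent. We include a proof because $L$ is only $C^1$.

**Lemma 2.** *If $Z_1,Z_2$ are score fields, then $D_{Z_1}Z_2-D_{Z_2}Z_1\in\mathcal S_t$.*

PROOF OF LEMMA 2. Put $[\zeta_1,\zeta_2]=D\zeta_2\,\zeta_1-D\zeta_1\,\zeta_2$. Let $\chi$ be smooth and compactly supported in the box. If $L$ is smooth, integration by parts gives

$$\int\chi\,DL[\zeta_1,\zeta_2]\,dt=-\int\operatorname{div}(\chi\zeta_1)\,DL\,\zeta_2\,dt+\int\operatorname{div}(\chi\zeta_2)\,DL\,\zeta_1\,dt.$$

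Mollifying $L$ with $\zeta_1,\zeta_2$ fixed extends this identity to $L\in C^1$. Since $DL\,\zeta_i=Z_i$ is $C^1$, we may integrate the right side by parts again. We obtain $D_{Z_1}Z_2-D_{Z_2}Z_1=DL[\zeta_1,\zeta_2]$. $\square$

**Lemma 3.** *In (4), let $J$ be an open interval. For the logistic link, if $h$ takes at least $N$ values, then $\{A_\gamma:\gamma\in J\}$ spans a space of dimension at least $N$. For the probit link, the span is infinite-dimensional if the range of $h$ contains an interval.*

PROOF OF LEMMA 3. Here $A_\gamma=\lambda(\gamma+h)$ with $\lambda=-G'/G$. For the logistic link, $A_\gamma=e^h/(e^{-\gamma}+e^h)$, and the claim follows from the nonvanishing of Cauchy determinants.

For the probit link, a finite-dimensional span would contain all the functions $\lambda^{(j)}(\gamma+h)$. Then $\lambda$ would solve a linear differential equation with constant coefficients on an interval, and by analyticity on $\mathbb R$. But $\lambda$ and all its derivatives decay faster than any exponential at $-\infty$, which is impossible for a nonzero solution. $\square$

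**Lemma 4.** *Let $\theta$ be regular, and use the chart of Lemma 1. For $f\in L_2(\nu)$ put*

$$W_\gamma(t)=A_\gamma\{f-c_\gamma(t)\},\qquad c_\gamma(t)=P_t[A_\gamma f]/P_t[A_\gamma].$$

*If $W_\gamma(t)-W_{\gamma'}(t)\in\mathcal S_t$ for all $t$ in an open box and all $\gamma,\gamma'$ in an open interval, then $f$ is constant.*

PROOF OF LEMMA 4. The map $\gamma\mapsto W_\gamma(t)$ is real analytic into $L_2(\nu)$, so the hypothesis extends to all real $\gamma,\gamma'$. The Cauchy–Schwarz inequality and $\|A_\gamma\|^2\le\|A_\gamma\|_\infty\int A_\gamma\,d\nu$ give

$$\|W_\gamma(t)\|\le C\|A_\gamma\|_\infty\|f\|\longrightarrow0\qquad(\gamma\to-\infty).$$

Hence every $W_\gamma$ is a score field. By Lemma 2,

$$-(D_{W_\gamma}c_{\gamma'})A_{\gamma'}+(D_{W_{\gamma'}}c_\gamma)A_\gamma\in\mathcal S_t.$$

By (9), $D_{W_\gamma}c_{\gamma'}=P_t[W_\gamma W_{\gamma'}]/P_t[A_{\gamma'}]$. If $f$ is nonconstant, this number is positive at $\gamma'=\gamma$, and hence for $\gamma'$ near $\gamma$. All the corresponding $A_{\gamma'}$ then lie in $\mathcal S_t+\mathbb RA_\gamma$, which has dimension $k+1$. This contradicts Lemma 3. $\square$

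PROOF OF THEOREM 1.

*Part (i).* By continuity, $q=\tilde q$ everywhere on $\mathcal X_0\times\mathcal Y$. By (2), it suffices to show that $\tilde\varphi$ and $\varphi$ are proportional. If $\mathcal Y$ is an interval, either both are constant or one takes infinitely many values. Exchanging the models if necessary, we may therefore assume that $\varphi$ takes at least $k+2$ values.

Put $u=e^{g(x_0)}\varphi$, $v=e^{\tilde g(x_0)}\tilde\varphi$ and $q_0=q(\cdot|x_0)$. Let $P$ and $\tilde P$ denote expectation under the densities $q_0(1+u)$ and $q_0(1+v)$. Then

$$\int q_0u\,d\nu=\int q_0v\,d\nu=1-\int q_0\,d\nu=:\omega>0.$$

Writing $\langle f_1,f_2\rangle=\int q_0f_1f_2\,d\nu$, we have

$$Pu=\omega+\langle u,u\rangle,\qquad Pv=\tilde Pu=\omega+\langle u,v\rangle,\qquad\tilde Pv=\omega+\langle v,v\rangle.\tag{10}$$

These quantities are finite by (B) and the Cauchy–Schwarz inequality.

Choose $k+2$ points with distinct values of $u$. Since $\dim\mathcal O(x_0)=k+1$, some nonzero linear combination $\Lambda$ of evaluations at these points vanishes on $\mathcal O(x_0)$. By the Vandermonde determinant, $\Lambda(u^i)\ne0$ for some $i\ge1$. Let $j\ge1$ be the least integer for which $(\Lambda(u^j),\Lambda(v^j))\ne(0,0)$.

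In the chart of the first model, move from $x_0$ by changing only the coordinate $g$. Along this curve, $p(\cdot|x)$ and $\mathcal S(x)$ stay fixed, and $e^{g(x)}\varphi=au$ with $a$ ranging over a neighborhood of $1$. Write $e^{\tilde g(x)}\tilde\varphi=bv$. Since $\tilde p(\cdot|x)$ is a density, $P[(1+bv)/(1+au)]=1$. That is,

$$b=b(a)=a\,\frac{P[u/(1+au)]}{P[v/(1+au)]}.\tag{11}$$

Applying (8) to both models gives

$$\frac v{1+bv}\in\mathcal O(x)=\mathcal S(x_0)\oplus\mathbb R\,\frac u{1+au}.$$

Both $P$ and $\Lambda$ vanish on $\mathcal S(x_0)$. Therefore

$$\frac{\Lambda\big(v/(1+bv)\big)}{P[v/(1+bv)]}=\frac{\Lambda\big(u/(1+au)\big)}{P[u/(1+au)]}.\tag{12}$$

With $b$ defined by (11), both sides of (12) are real analytic in $a\in(0,\infty)$. So (12) holds for all $a>0$.

As $a\downarrow0$, we have $b/a\to Pu/Pv$. The two numerators in (12) are $(-b)^{j-1}\Lambda(v^j)+O(a^j)$ and $(-a)^{j-1}\Lambda(u^j)+O(a^j)$. Dividing by $(-a)^{j-1}$ and passing to the limit gives

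$$\frac{\Lambda(v^j)}{(Pv)^j}=\frac{\Lambda(u^j)}{(Pu)^j}.\tag{13}$$

In particular, both $\Lambda(u^j)$ and $\Lambda(v^j)$ are nonzero.

Now repeat the argument along the corresponding curve of the second model, with the same $\Lambda$ and $j$. This gives (13) with $\tilde P$ in place of $P$. Hence $Pu/Pv=\tilde Pu/\tilde Pv$, which by (10) means

$$(\omega+\langle u,v\rangle)^2=(\omega+\langle u,u\rangle)(\omega+\langle v,v\rangle).$$

This is equality in the Cauchy–Schwarz inequality for the vectors $(\sqrt\omega,u)$ and $(\sqrt\omega,v)$ in $\mathbb R\oplus L_2(q_0\nu)$. They are therefore proportional, and their first coordinates agree. Thus $u=v$.

*Part (ii).* Given a bounded continuous $\tilde\varphi>0$, define $\tilde g$ and $\tilde p$ by (2). Since $q\le p$ and $|\nabla_xq|\le|\nabla_xp|+p|\nabla g|$, Assumptions (A) and (B) hold for the new model.

If $\partial_\xi q(\cdot|x)=0$, then (2) gives $\partial_\xi\tilde g(x)=0$ and $\partial_\xi\tilde p(\cdot|x)=0$. So $\operatorname{rank}_x\tilde p\le\operatorname{rank}_xq$, which proves (C$_k$) when (R$_k$) fails. If $\mathcal Y$ has at most $k+1$ points, (C$_k$) is automatic because scores have mean zero.

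The new regression function is

$$\int yq\,d\nu+\Big(1-\int q\,d\nu\Big)\frac{\int y\tilde\varphi q\,d\nu}{\int\tilde\varphi q\,d\nu}.$$

On $\mathcal X_0$, it is strictly larger for a strictly increasing $\tilde\varphi$ than for $\tilde\varphi=1$. $\square$

PROOF OF THEOREM 2.

*Part (i).* Use the chart of the first model, and write $\gamma=g(x)$ and $\beta=\tilde g(x)$. Since $\tilde p$ is a density, $P_t[\Pi(\gamma,\cdot)/\tilde\Pi(\beta,\cdot)]=1$. By the implicit function theorem, $(t,\beta,w)$ is also a chart on a smaller box, and $\gamma=a(t,\beta)$ for a $C^1$ function with

$$\partial_\beta a=\tilde P[\tilde A_\beta]\big/\tilde P[A_a]>0.\tag{14}$$

Here $\tilde P$ is expectation under $\tilde p(\cdot|x)$. Applying (8) to both models shows that, for each $\beta$,

$$Z_\beta(t)=\tilde A_\beta-c(t,\beta)A_{a(t,\beta)},\qquad c(t,\beta)=P_t[\tilde A_\beta]/P_t[A_{a(t,\beta)}],$$

is a score field. We claim that it vanishes identically.

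Suppose that $Z_{\beta_0}(t)\ne0$ at some $t$, and fix this $t$. With $A'_\gamma=\partial_\gamma A_\gamma$,

$$D_{Z_{\beta_0}}Z_\beta=\kappa_0(\beta)A_{a(t,\beta)}+\kappa_1(\beta)A'_{a(t,\beta)}\tag{15}$$

for continuous scalar functions $\kappa_0,\kappa_1$. Differentiating $P_t[Z_{\beta_0}]=0$ and using (9) gives

$$P_t[D_{Z_{\beta_0}}Z_{\beta_0}]=-P_t[Z_{\beta_0}^2]<0.$$

Hence $(\kappa_0,\kappa_1)\ne(0,0)$ near $\beta_0$. On the other hand, Lemma 2 shows that (15) belongs to the fixed space

$$V=\mathcal S_t+\operatorname{span}\{A_{a(t,\beta_0)},A'_{a(t,\beta_0)}\},$$

whose dimension is at most $k+2$.

If $\kappa_1$ vanishes near $\beta_0$, then $A_\gamma\in V$ on an interval of values of $\gamma$. Otherwise $\kappa_1\ne0$ on some interval. There the class of $A_\gamma$ modulo $V$ solves a first-order linear equation with a scalar coefficient, so it stays on one line. In both cases, the $A_\gamma$ span at most $k+3$ dimensions on some interval. This contradicts richness and proves the claim.

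Thus $\tilde A_\beta=c(t,\beta)A_{a(t,\beta)}$. For fixed $\beta$, the values $a(t,\beta)$ form an interval on which all the $A_\gamma$ are proportional. By richness this interval is a point, so $a=a(\beta)$. Equation (14) now gives $a'=c$, whence

$$\partial_\beta\log\{\Pi(a(\beta),\cdot)/\tilde\Pi(\beta,\cdot)\}=-cA_a+\tilde A_\beta=0.$$

Therefore

$$\Pi(a(\beta),y)=\rho(y)\tilde\Pi(\beta,y)\tag{16}$$

for a continuous $\rho$, and $\tilde p=\rho p$ near $x_0$.

*Part (ii).* Since $P_t[\rho]=1$, there is a point $y_1$ with $\rho(y_1)\le1$. Equation (16) at $y_1$ defines an analytic extension of $a$ to all of $\mathbb R$. By analyticity, (16) then holds for all $\beta$ and $y$. Letting $\beta\to-\infty$ gives $\rho\le1$ everywhere, and so $\rho\equiv1$.

For almost every $x$, both $g(x)$ and $a(\tilde g(x))$ now solve $\int q(y|x)/\Pi(\gamma,y)\,d\nu=1$. The left side is strictly increasing in $\gamma$. Hence $\tilde\pi=\pi$ and $\tilde p=p$. $\square$

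PROOF OF THEOREM 3.

The proof linearizes the model and shows that the resulting operator is a compact perturbation of an operator that is bounded below. The latter device is familiar from additive models (Breiman and Friedman (1985)).

*Step 1: reduction to $h$.* For $\theta,\tilde\theta\in\Theta_k$, the mean value theorem and $\int(\tilde p-p)\,d\nu=0$ give

$$\log\frac{\tilde p}p=\log\frac{\tilde q}q+\bar A\,(\tilde g-g+\tilde h-h),\qquad\int\bar p\,\log\frac{\tilde p}p\,d\nu=0.\tag{17}$$

Here $\bar A$ is the average of $\lambda$ between $g+h$ and $\tilde g+\tilde h$, and $\bar p$ lies between $p$ and $\tilde p$. By compactness, $\bar A,\bar p,q,\tilde q$ are bounded away from zero and infinity. Solving (17) yields

$$\tilde g-g=-\frac{\int\bar p\,\{\bar A(\tilde h-h)+\log(\tilde q/q)\}\,d\nu}{\int\bar p\bar A\,d\nu}.\tag{18}$$

Consequently

$$\|\tilde g-g\|+\|\tilde p-p\|\le C\big(\|\tilde h-h\|+\|\tilde q-q\|\big),\tag{19}$$

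and it remains to bound $\|\tilde h-h\|$.

*Step 2: linearization.* If the bound fails, there are $\theta_n\in\Theta^*$ and $\tilde\theta_n\in\Theta_k$ such that

$$\delta_n:=\|\tilde h_n-h_n\|>0,\qquad\|\tilde q_n-q_n\|=o(\delta_n).$$

Along a subsequence, both parameter sequences converge, and their limits have the same $q$. By Theorem 1, or by Theorem 2 and Lemma 3 for the probit link, the two limits equal one regular $\theta$.

Put $f_n=(\tilde h_n-h_n)/\delta_n$, so that $\|f_n\|=1$ and $\int f_n\,d\nu=0$. In terms of the limit $\theta$, define

$$(Wf)(x,y)=A_{g(x)}(y)\bigg\{f(y)-\frac{\int A_{g(x)}f\,p(\cdot|x)\,d\nu}{\int A_{g(x)}\,p(\cdot|x)\,d\nu}\bigg\}.$$

The coefficients $\bar A$ and $\bar p$ converge uniformly to $A_{g(x)}$ and $p$. So (17) and (18) give

$$\delta_n^{-1}\log(\tilde p_n/p_n)=Wf_n+o(1)\quad\text{in }L_2.\tag{20}$$

*Step 3: removal of the unknown family.* Let $\Psi=(t,z)$, with $z=(g,w)$, be the chart of Lemma 1 for $\theta$. Define $t_n$ and $\tilde t_n$ from $p_n$ and $\tilde p_n$ using the same functionals $e_i$. The maps $\Psi_n=(t_n,z)$ and $\tilde\Psi_n=(\tilde t_n,z)$ converge to $\Psi$ in $C^1$.

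By the inverse function theorem, for large $n$ these maps are injective on a fixed ball about $x_0$. Their images contain a fixed closed box about $\Psi(x_0)$, on which the inverses converge in $C^1$. The kernel argument of Lemma 1 gives $\log p_n=L_n(t_n)$ and $\log\tilde p_n=\tilde L_n(\tilde t_n)$ there. Moreover $L_n,\tilde L_n\to L$ in $C^1$, uniformly in $y$.

Take a smaller concentric box $T\times U$, and substitute $x=\Psi_n^{-1}(t,z)$. The Jacobians are bounded away from zero and infinity, so $L_2$ estimates are preserved. Write $\tilde t_n(x)=t+\delta_nr_n(t,z)$. By (20), $r_n$ is bounded in $L_2$. Also $\delta_nr_n\to0$ uniformly. Applying the mean value theorem to $\tilde L_n$ gives

$$\delta_n^{-1}\log(\tilde p_n/p_n)=\delta_n^{-1}(\tilde L_n-L_n)(t)+DL(t)\,r_n(t,z)+o(1)\quad\text{in }L_2.\tag{21}$$

The first term on the right does not depend on $z$, and the second belongs to $\mathcal S_t$.

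Let $Q_t$ be the orthogonal projection of $L_2(\nu)$ onto $\mathcal S_t^\perp$. Define $\mathcal A:L_2(\nu)\to L_2(T\times U\times U\times\mathcal Y)$ by

$$(\mathcal Af)(t,z,z')=Q_t\big\{(Wf)(\Psi^{-1}(t,z),\cdot)-(Wf)(\Psi^{-1}(t,z'),\cdot)\big\}.$$

The coefficients of $W$ are uniformly continuous, so replacing $\Psi_n^{-1}$ by $\Psi^{-1}$ in $Wf_n$ costs $o(1)$. Equations (20) and (21) therefore imply $\mathcal Af_n\to0$.

*Step 4: conclusion.* Let $\gamma,\gamma'$ be the first coordinates of $z,z'$. Then

$$\mathcal Af=(A_\gamma-A_{\gamma'})f+\mathcal Kf.$$

The operator $\mathcal K$ collects the terms arising from the centering in $W$ and from the rank-$k$ projection $I-Q_t$. It is an integral operator with a bounded kernel, so it is compact.

The function $y\mapsto\iint\{A_\gamma(y)-A_{\gamma'}(y)\}^2d\gamma\,d\gamma'$ is continuous. It is positive because $\lambda$ is analytic and nonconstant. Hence

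$$c\|f\|\le\|\mathcal Af\|+\|\mathcal Kf\|.\tag{22}$$

Along a further subsequence, $f_n$ converges weakly to some $f$, with $\mathcal Af=0$ and $\int f\,d\nu=0$. By continuity in $(t,z,z')$, the hypothesis of Lemma 4 holds. So $f$ is constant, and therefore $f=0$. Compactness gives $\mathcal Kf_n\to0$, and (22) contradicts $\|f_n\|=1$. $\square$

PROOF OF THEOREM 4.

We use the usual likelihood bound for a finite family; compare Barron and Cover (1991). Let $R(\theta')$ be the average log likelihood in (5) at $\theta'$ minus its value at the true $\theta$. Let $H^2(\theta')$ be one minus the Hellinger affinity between the two laws of one observation, taken to agree outside $\mathcal X_0$. By (A) and compactness,

$$H^2(\theta')\ge c\|q_{\theta'}-q\|^2.$$

Put $j^*=2k+1$ in the regular case and $j^*=2k$ when $h=0$. Choose $\bar\theta\in\mathcal F_{j^*}$ within $\varepsilon_n$ of $\theta$. The $\chi^2$ divergence of the true law from the law under $\bar\theta$ is at most $C\varepsilon_n^2$. Thus

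$$Ee^{\ell R(\theta')/2}\le e^{-\ell H^2(\theta')},\qquad Ee^{-\ell R(\bar\theta)}\le e^{C\ell\varepsilon_n^2}.$$

By Markov's inequality, outside an event of probability at most $(N_n+1)e^{-\ell\tau}$, every member of every cover satisfies $R(\theta')\le2\tau-2H^2(\theta')$, and also $R(\bar\theta)\ge-\tau-C\varepsilon_n^2$. The definition of $\hat\theta$ then gives, for large $n$,

$$2H^2(\hat\theta)+\frac{\hat\jmath-j^*}{\log n}\le3\tau+C\varepsilon_n^2<\frac1{\log n}.\tag{23}$$

Hence $\hat\jmath\le j^*$ and $H^2(\hat\theta)\le d/\log n$.

No member of $\Theta^{(j)}$ with $j<j^*$ has the same $q$ as a member of $\Theta^*$. For $j<2k$, this is because its $q$ has rank at most $k$. For $j=2k<j^*$, it follows from Theorem 3. By compactness, $H^2$ is bounded away from zero on these models, uniformly over $\Theta^*$.

So $\hat\jmath=j^*$ for large $n$, and (23) gives $\|q_{\hat\theta}-q\|^2\le C(\tau+\varepsilon_n^2)$. In the regular case, apply Theorem 3. In the other case $\hat h=h=0$, and (19) applies. $\square$

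PROOF OF THEOREM 5.

*Part (i).* A $C^s$ ball on a cube of dimension $d'$ has sup-norm entropy $O(\varepsilon^{-d'/s})$ (van der Vaart and Wellner (1996), Theorem 2.7.1). Each of $t,L,g,h$ has at most $d$ arguments, because $k+1\le d$. Also $\log q$ is Lipschitz in these functions for the sup norm. Therefore

$$\log N_n\le C\varepsilon_n^{-d/s}=Cn\varepsilon_n^2.$$

Let $M$ be a large constant and let $M\varepsilon_n\le\delta\le1$. Apply Theorem 4 with $\tau=\min\{\delta^2/(2C),1/(4\log n)\}$, where $C$ is the constant of that theorem. For large $n$ we have $\ell\tau/2\ge\log N_n$. We also have $\ell\tau/2\ge\delta^2/\varepsilon_n^2$, since $\varepsilon_n^{-2}=o(n/\log n)$. Enlarging the leading constant to cover $\delta<M\varepsilon_n$, we get

$$P\{\|\hat h-h\|>\delta\}\le Ce^{-\delta^2/\varepsilon_n^2}\qquad(0<\delta\le1).\tag{24}$$

We next use Theorem 3.2 of Audibert and Tsybakov (2007). Under the design conditions in (D), for a regression function $\eta$ in a fixed $C^s$ ball, their estimator satisfies

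$$P\{|\hat\eta(x)-\eta(x)|>\delta\}\le Ce^{-c\delta^2/\varepsilon_n^2}\qquad(\delta>0,\ \mu\text{-a.e. }x).\tag{25}$$

The result is stated for binary responses, but its proof uses only that the response lies in $[0,1]$. Alternatively, each response in Step 2 may be replaced by a Bernoulli variable with that mean.

Given $\mathbb D_\ell$, each regression function in Step 2 has the form $\int f(y)q(y|x)\,d\nu$ with $0\le f\le1$. By (D), it lies in a fixed $C^s$ ball, so (25) applies.

Let $\eta_1,\eta_2,\psi_1,\psi_2$ be these four functions with $\hat\varphi$ replaced by $e^{h-B}$. The replacement changes each by at most $C\|\hat h-h\|$. By (2),

$$m_F=\eta_1+\frac{\psi_1}{\psi_2}(1-\eta_2),$$

and $\psi_2\ge c$ because $g$ and $h$ are bounded. So, for $\delta$ below a fixed constant, the error of (6) is at most $C\delta$ outside the event in (24) and the four events in (25). Since the error never exceeds $1$, adjusting the constants gives (7) for all $\delta$. Integrating (7) in $\delta$ and $x$ gives the $L_r$ bound.

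*Part (ii).* Write $m(x)=M(t(x))$, where now $M(t)=\int ye^{L(t,y)}d\nu$. Since $m$ is nonconstant, some $|\partial_iM(t(x))|$ is bounded away from zero on a subcube of $\mathcal X_0$.

Put $b=n^{-1/(2s+d)}$, and place on the order of $b^{-d}$ disjoint cubes of side $b$ in this subcube, with centers $x_j$. Let $\chi\ne0$ be smooth and supported in $(-1/2,1/2)^d$. Keeping $L,g,h$ fixed, replace $t_i$ by

$$t_i(x)+c\,b^s\sum_j\sigma_j\,\chi\big((x-x_j)/b\big),\qquad\sigma_j\in\{0,1\}.$$

For small $c$, these parameters belong to $\Theta_k$. They converge to $\theta$ uniformly in $\sigma$, because $s>1$.

Changing one $\sigma_j$ changes the law of $(X,Y,\Delta)$ by at most $Cc^2b^{2s+d}=Cc^2/n$ in squared Hellinger distance. It changes $m$ only on the $j$th cube, where the $r$th power of the absolute change has integral at least $c'b^{rs+d}$. Assouad's lemma (Tsybakov (2009), Section 2.7) gives a lower bound of order $b^{-d}b^{rs+d}=n^{-rs/(2s+d)}$. $\square$

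PROOF OF THEOREM 6.

*Part (i).* If $\hat\kappa(x)=j$, then $|\hat m_i(x)-m_i(x)|\ge D_j(x)/2$ for some $i$. By (7),

$$\mathcal E(\hat\kappa)=\sum_jE\big[D_j(X)1\{\hat\kappa(X)=j\}\big]\le C\sum_jE\big[D_j(X)e^{-cD_j(X)^2/\varepsilon_n^2}\big].$$

Split each expectation over the sets $\{l\varepsilon_n<D_j\le(l+1)\varepsilon_n\}$, $l\ge0$. By (E), the total is at most

$$C\varepsilon_n^{1+\alpha}\sum_{l\ge0}(l+1)^{1+\alpha}e^{-cl^2}=O(\varepsilon_n^{1+\alpha}).$$

*Part (ii).* Theorem 3.5 of Audibert and Tsybakov (2007) gives the lower bound $c\,\varepsilon_n^{1+\alpha}$, when $\alpha s\le d$, for fully labeled binary problems $(\mu_1,\eta)$ with an $s$-Hölder regression function, a strong density design, and margin exponent $\alpha$. We embed these problems in $\mathcal P$.

Translate them into a cube $\mathcal X_1$ at positive distance from $\mathcal X_0$. Let $\mu$ be the equal mixture of $\mu_1$ and the uniform law on $\mathcal X_0$, and let $h$ be the centered identity function.

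On $\mathcal X_0$, take $g(x)=x_2$ and $p(y|x)\propto e^{(c_0+x_1)y}$, with $c_0$ so large that $P\{Y>y_0|X=x\}\ge3/4$. This parameter is regular with $k=1$, and we let $\Theta^*$ consist of it alone.

On $\mathcal X_1$, take $g=0$. Let $Y>y_0$ with probability $1/4+\eta(x)/2$, and let $Y$ be uniform within its class. Smooth cutoffs supply the extensions required in (D), and (E) is inherited.

A complete sample from this distribution can be simulated from a sample from $(\mu_1,\eta)$. The excess risk of any classifier in the new problem is at least one quarter of its excess risk in the original one. The lower bound follows. $\square$

## Appendix

Assumptions (A)–(G) of Mojirsheibani et al. (2022) do not determine $m$. Let $X$ be uniform on $[0,1]^2$ and independent of $(Y,\Delta)$, with $Y\in\{0,1\}$. Let the class of candidates for $\varphi$ be $\{1,3^y\}$. Consider the two models

$$P\{Y=1\}=\tfrac12,\quad\pi(y)=\tfrac12;\qquad\qquad P\{Y=1\}=\tfrac58,\quad\pi(y)=\frac1{1+3^y/2}.$$

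Both satisfy those assumptions, and both give $P\{\Delta=1,Y=y\}=1/4$ for $y=0,1$. Their regression functions are $1/2$ and $5/8$. No estimator is consistent under both, so Theorem 2 of that paper cannot hold as stated.

The difficulty lies in the identity $E[\Delta/\pi_\varphi\mid X,Y]=1$ used there. It holds for the true $\varphi$ but not for a general candidate. For this reason, (5) uses the likelihood of a dimension-restricted model in place of a weighted prediction error.
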